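\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\calA}{\mathcal{A}}

\title{How Unbalanced Can CART Be?\\ Sharp Split and Depth Bounds for Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klusowski bounded the size of the nodes of a CART regression tree in terms of the \emph{global balancedness}, the balance of the worst optimal split. We determine how far this bound can be improved for polynomial regression functions of degree $k$. The least possible balancedness is exactly $\sin^2(\pi/2k)$. We construct a polynomial in three variables on which CART makes order $k^2$ consecutive splits this unbalanced, up to a constant, before a node loses half of its probability. In one variable this cannot happen: the worst split is just as bad, but order $k$ splits always halve the root. The reason is that the bias decays exponentially in the depth at a \emph{universal} rate, and the degree only delays the onset. For additive models with $S$ components, we show that the worst-case depth needed for relative error $\varepsilon$ has exact order $S(k+\log(1/\varepsilon))$. The usual argument from sufficient impurity decrease gives $Sk^2\log(1/\varepsilon)$ at best. The upper bound extends to trees grown from noisy data. We also prove Klusowski's two conjectured bounds on the balancedness of monomials and sinusoids.
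\end{abstract}

\section{Introduction}

Classification and Regression Trees (CART) \cite{breiman} place each split where it most reduces the squared error. Nothing stops this rule from cutting a thin slice off the edge of a node. Such end cuts are familiar in pure noise \cite{ishwaran,cattaneo}, but a smooth signal can cause them too. Each one uses up a level of the tree and leaves the node almost unchanged.

Klusowski \cite{source} quantified this effect for splits chosen with an infinite sample. With independent predictors, his Theorems 1 and 2 give
\begin{equation}\label{eq:source}
\Prob[a_j(\bt)\le X_j\le b_j(\bt)]\le \exp\{-\mathrm{MDI}(X_j;\bt)/4\}\le\exp\{-\Lambda_jK_j(\bt)/4\}.
\end{equation}
Here $[a_j(\bt),b_j(\bt)]$ is a side of the node $\bt$, MDI is a weighted mean decrease in impurity, $K_j(\bt)$ counts the splits along $X_j$ above $\bt$, and $\Lambda_j$ is the global balancedness. He showed that $\Lambda_j>0$ under a non-flatness condition and estimated it in examples. His lower bounds have order $k^{-4/3}$ for $x^k$, order $4^{-k/3}k^{-4/3}$ for $(x-\alpha)^k$, and order $m^{-4/3}$ for $\sin(2\pi mx)$. He conjectured that the first and last can be improved to $1/k$ and $1/m$.

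We examine the limits of \eqref{eq:source} over all polynomials of degree $k$, through three questions.
\begin{itemize}
\item How unbalanced can a single optimal split be?
\item Can the worst split recur at level after level, as \eqref{eq:source} allows?
\item How deep must the tree be for its bias to be small?
\end{itemize}
The first question has an exact answer, of order $k^{-2}$. The answer to the second depends on interactions: the worst split can recur in three variables, but it cannot persist in an additive model. This leads to a sharp answer to the third question for additive models.

The closest later work concerns additive models. Consistency was proved in \cite{scornet}, and a squared bias of order $1/K$ at depth $K$ in \cite{kt}. Exponential decay in $K$ follows from a lower bound on the fraction of variance removed at the worst node \cite{sparse,chi,mw}, now called \emph{sufficient impurity decrease} (SID). Mazumder and Wang \cite{mw} verify SID for additive polynomials, with a coefficient that depends on the degree. We will see that the best such coefficient has order $1/(Sk^2)$, so their rate necessarily deteriorates with $k$. Xu, Cai and Tan \cite{xct} remove the SID coefficient from the exponent of the statistical rate by using a stopping rule, in one dimension and under further assumptions in higher dimensions. Their rates concern the sample size, with no limit placed on the depth. Zhang and Luo \cite{zl} obtain exponential decay for additive functions of bounded variation by changing the splitting criterion.

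Both \eqref{eq:source} and the SID contraction charge every node the worst case. Our main upper bound instead treats a whole branch at once, and charges its unproductive splits to the complex zeros of $f'$.

Throughout, $\bX$ is uniform on $[0,1]^d$ and $f(\bx)=\E[Y\mid\bX=\bx]$. As in \cite{source}, splits maximize the infinite sample criterion, except in Section~\ref{sec:finite}.

\section{Organization}

Sections \ref{sec:notation} and \ref{sec:prelim} fix notation and recall the splitting rule. Section~\ref{sec:results} states the main results and examples, and Section~\ref{sec:finite} treats empirical splits. The main proofs are in Section~\ref{sec:proofs}. Appendix~\ref{app} contains the proofs of the finite sample bound and the examples.

\section{Notation and definitions}\label{sec:notation}

The letters $c,C,C_0,C_1,\dots$ denote positive universal constants, and $c,C$ may change between occurrences. The constants implicit in $O(\cdot)$ and $\asymp$ are also universal unless we say otherwise. We have not tried to optimize them. We write $\omega(g;I)=\sup_Ig-\inf_Ig$ for the oscillation of $g$ on $I$, and $\|\cdot\|$ for the norm of $L^2([0,1]^d)$.

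We use three classical inequalities \cite[Section 5.1]{be}. Let $q$ be a polynomial of degree at most $r$, let $I$ be an interval with midpoint $x_I$, and put $M=\max_I|q|$. The inequalities of Markov and Chebyshev give
\begin{equation}\label{eq:markov}
\max_I|q'|\le \frac{2r^2M}{|I|},\qquad |q(x)|\le M\Big(\frac{4|x-x_I|}{|I|}\Big)^r\quad(x\notin I).
\end{equation}
For a real trigonometric polynomial $T$ of degree at most $k$, the Bernstein--Szeg\H{o} inequality is
\begin{equation}\label{eq:bs}
T'(\theta)^2+k^2T(\theta)^2\le k^2\|T\|_\infty^2.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

A node $\bt$ is a product of intervals, called \emph{subnodes}, with lengths $\ell_j(\bt)$. Fix a variable $X_j$ with subnode $[a,b]$. Let $\mu$ be the mean of $f$ on $\bt$, and define
\[
F(x)=\E[Y\mid\bX\in\bt,\,X_j=x],\qquad \Xi_\bt(x)=\int_a^x(F(u)-\mu)\,du.
\]
A split at $s$ creates daughters with conditional probabilities $P_L,P_R$ and means $\mu_L,\mu_R$. Its decrease in impurity is
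\begin{equation}\label{eq:gain}
\Delta(j,s;\bt)=P_LP_R(\mu_L-\mu_R)^2=\frac{\Xi_\bt(s)^2}{(s-a)(b-s)}.
\end{equation}
Put $\Delta_j(\bt)=\max_s\Delta(j,s;\bt)$ and $\Delta^*(\bt)=\max_j\Delta_j(\bt)$. We omit $j$ when $d=1$. If $\Delta_j(\bt)>0$, differentiating \eqref{eq:gain} shows that each maximizer $s^*$ satisfies
\begin{equation}\label{eq:foc}
F(s^*)=(\mu_L+\mu_R)/2.
\end{equation}

CART starts from $[0,1]^d$ and splits each node at a pair $(j,s)$ attaining $\Delta^*(\bt)$, with ties broken arbitrarily. Nodes with $\Delta^*(\bt)=0$ are not split. We write $f_K$ for the function that averages $f$ over each terminal node of the tree of depth $K$.

Following \cite{source}, the \emph{balancedness} $\lambda_j(\bt)$ is the value of $4P_LP_R$ at the optimal split along $X_j$. The \emph{global balancedness} $\Lambda_j$ is its infimum over all rectangles $\bt$ with $\Delta_j(\bt)>0$. The quantity $\mathrm{MDI}(X_j;\bt)$ in \eqref{eq:source} equals the sum of $\lambda_j$ over the $K_j(\bt)$ ancestors of $\bt$ that are split along $X_j$.

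\section{Summary of results}\label{sec:results}

\subsection{The worst single split}

\begin{theorem}\label{thm:single}
If $f$ is a polynomial of degree at most $k$ in $x_j$, then
\[
\Lambda_j\ge\sin^2(\pi/2k)\qquad\text{and}\qquad \ell_j(\bt)\le\exp\{-\pi^2K_j(\bt)/(16k^2)\}
\]
for every node $\bt$ of the tree. For every $k\ge1$ and every rule for breaking ties, the infimum of $\Lambda$ over nonconstant univariate polynomials of degree at most $k$ equals $\sin^2(\pi/2k)$.
\end{theorem}

In particular $\Lambda_j\ge k^{-2}$, which replaces the exponentially small bound for shifted monomials in \cite[Example 1]{source}.

\subsection{Interactions can repeat the worst split}

A single bad node need not slow the tree down. Our main construction shows that an entire branch can be bad.

\begin{theorem}\label{thm:three}
For every sufficiently large $k$, there is a polynomial $f$ of total degree $k$ on $[0,1]^3$ whose tree has a branch $[0,1]^3=\bt_0\supset\dots\supset\bt_N$, with $N\ge ck^2$, such that:
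\begin{enumerate}[(a)]
\item at each of $\bt_0,\dots,\bt_{N-1}$ the optimal variable and split are unique, and the three variables are chosen in rotation;
\item each of these splits has balancedness at most $C/k^2$;
\item $\Prob[\bX\in\bt_N]\ge1/2$.
\end{enumerate}
Moreover, $\partial^kf/\partial x_j^k\equiv k!$ for $j=1,2,3$, so $f$ satisfies the non-flatness condition of \cite[Theorem 2]{source}.
\end{theorem}

Along this branch, $\mathrm{MDI}(X_j;\bt)$, $\Lambda_jK_j(\bt)$ and $\log(1/\ell_j(\bt))$ all have order $K_j(\bt)/k^2$. Thus both inequalities in \eqref{eq:source} are attained, up to constants in the exponents, at the smallest possible order of $\Lambda_j$.

\subsection{Additive models cannot}

The extremal splits of Theorem~\ref{thm:single} already occur in one variable. The next theorem shows that they cannot persist there.

\begin{theorem}\label{thm:one}
Let $d=1$ and $k\ge1$. Suppose $f'=pe^w$, where $p\ne0$ is a real polynomial of degree at most $k$ and $w\in C^2([0,1])$ satisfies $w''\le k$. Then every node $\bt$ at depth $K$ satisfies
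\[
\omega(f;\bt)\le\|f'\|_\infty\,e^{k-cK}.
\]
\end{theorem}

The rate $c$ does not depend on $f$ or $k$. Every nonconstant function analytic near $[0,1]$ satisfies the hypothesis for some $k$, and a logistic curve of any steepness satisfies it with $k=1$.

Let $\calA(S,k)$ be the class of nonconstant functions $f(\bx)=\sum_jf_j(x_j)$ with at most $S$ nonconstant components, each a polynomial of degree at most $k$. Write $\sigma^2=\Var f(\bX)$. Let $D(S,k,\varepsilon)$ be the least $K$ such that $\|f-f_K\|^2\le\varepsilon\sigma^2$ for all $f\in\calA(S,k)$, in any dimension $d\ge S$.

\begin{theorem}\label{thm:additive}
Let $f\in\calA(S,k)$.
\begin{enumerate}[(a)]
\item Every node satisfies $\ell_j(\bt)\le30\exp\{-cK_j(\bt)/k\}$. Conversely, the tree of $x^k$ has a node of length at least $e^{-2K/k}$ at every depth $K$.
\item For every $K$, we have $\|f-f_K\|^2\le\sigma^2e^{k-cK/S}$.
\item Uniformly in $S\ge1$, $k\ge1$ and $0<\varepsilon\le1/20$,
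\[
D(S,k,\varepsilon)\asymp S\big(k+\log(1/\varepsilon)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:sid}
The SID coefficient of $f$ is the largest $\kappa$ such that $\Delta^*(\bt)\ge\kappa\Var[f(\bX)\mid\bX\in\bt]$ for all rectangles $\bt$. It gives $\|f-f_K\|^2\le(1-\kappa)^K\sigma^2$. We show in Section~\ref{sec:single} that the infimum of $\kappa$ over $\calA(S,k)$ has order $1/(Sk^2)$. Hence this route cannot certify a depth of smaller order than $Sk^2\log(1/\varepsilon)$.
\end{remark}

\begin{corollary}\label{cor:halving}
Let $H_d(k)$ be the greatest depth of a node with probability at least $1/2$, over all polynomials of degree at most $k$ on $[0,1]^d$. For large $k$,
\[
H_1(k)\asymp k,\qquad\text{while}\qquad H_d(k)\asymp k^2\quad\text{uniformly in }d\ge3.
\]
\end{corollary}

We do not know the order of $H_2(k)$.

\subsection{Examples}

The following lower bounds are the two conjectured in the supplement of \cite{source}. The upper bounds show that both are sharp. The behavior of the sinusoid at the root node was also noted in \cite{sparse}.

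\begin{example}\label{ex:monomial}
If $f(x)=x^k$, then $e^{-2}/k\le\Lambda\le8/k$.
\end{example}

\begin{example}\label{ex:sine}
If $f(x)=\sin(2\pi mx)$ for an integer $m\ge1$, then $c/m\le\Lambda\le4/m$.
\end{example}

\section{Finite sample analysis}\label{sec:finite}

Let $\widehat f_K$ be the usual CART predictor built from $n\ge2$ independent copies of $(\bX,Y)$. Each node at depth less than $K$ is split at a maximizer of the empirical decrease in impurity, provided this decrease is positive. Terminal nodes predict their sample means.

\begin{theorem}\label{thm:sample}
Suppose $f\in\calA(S,k)$, $|Y|\le B$ and $K\ge1$. With probability at least $1-\delta$,
\[
\|\widehat f_K-f\|^2\le\sigma^2e^{k-cK/S}+CB^2Sk^6\,2^K\,\frac{K\log(nd)+\log(1/\delta)}{n}.
\]
\end{theorem}

For fixed $f$, the depth $K=\lceil\frac12\log_2n\rceil$ therefore gives error of order $n^{-c/S}$, with an exponent free of the degree. By Remark~\ref{rmk:sid}, the exponent that \cite[Theorem 2.3]{mw} guarantees for depth-limited trees on this class has order $1/(Sk^2)$. When the depth is unrestricted and $d=1$, the stopping rule of \cite{xct} gives a better rate in $n$.

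\section{Proofs and additional results}\label{sec:proofs}

\subsection{The criterion as a trigonometric polynomial}\label{sec:single}

Suppose $F$ is a polynomial of degree at most $k$. Rescale the subnode to $[0,1]$ and substitute $s=\sin^2(\theta/2)$, with $0\le\theta\le\pi$. Then $4P_LP_R=\sin^2\theta$. Since $\mu_L-\mu_R=\Xi_\bt(s)/(s(1-s))$ is a polynomial of degree at most $k-1$ in $\cos\theta$, the function
\[
T(\theta)=\tfrac12(\mu_L-\mu_R)\sin\theta
\]
is a sine polynomial of degree at most $k$. Every such sine polynomial arises from some $F$. Using $\Xi_\bt(s)=\frac12T(\theta)\sin\theta$, we obtain
\begin{equation}\label{eq:trig}
\Delta(j,s;\bt)=T^2,\qquad F(s)-\mu=T'+T\cot\theta,\qquad F(s)-\frac{\mu_L+\mu_R}{2}=T'.
\end{equation}

To cover empirical splits as well, we use a relaxed form of optimality.

\begin{definition}
A split along $X_j$ is \emph{admissible} if $\Delta(j,s;\bt)\ge\Delta_j(\bt)/2>0$ and
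\[
|F(s)-(\mu_L+\mu_R)/2|\le|\mu_L-\mu_R|/10.
\]
\end{definition}

Optimal splits are admissible by \eqref{eq:foc}.

\begin{lemma}\label{lem:trig}
Suppose $F$ has degree at most $k$ and $\Delta_j(\bt)>0$.
\begin{enumerate}[(a)]
\item Every optimal split has $\pi/2k\le\theta\le\pi-\pi/2k$.
\item We have $|F-\mu|\le2k\sqrt{\Delta_j(\bt)}$ on the subnode.
\item Every split with $\Delta(j,s;\bt)\ge(1-\frac1{50k^2})\Delta_j(\bt)$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:bs}, $\arcsin(T/M)$ is $k$-Lipschitz for every $M>\|T\|_\infty$. Since $T(0)=0$, it follows that $|T(\theta)|\le\|T\|_\infty\sin k\theta$ on $[0,\pi/2k]$, and symmetrically near $\pi$. This is a form of M.~Riesz's lemma, and it proves (a).

It also gives $|T(\theta)|\le k\|T\|_\infty\sin\theta$ on $[0,\pi]$, because $\sin\theta\ge1/k$ on the remaining range. Together with $|T'|\le k\|T\|_\infty$ and \eqref{eq:trig}, this proves (b).

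In (c), inequality \eqref{eq:bs} gives $T'^2\le\|T\|_\infty^2/50\le T^2/25$. Now use \eqref{eq:trig} and $|\mu_L-\mu_R|\ge2|T|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
By Lemma~\ref{lem:trig}(a), every optimal split has balancedness at least $\sin^2(\pi/2k)$, and each daughter has relative length at most $\cos^2(\pi/4k)\le\exp\{-\pi^2/(16k^2)\}$.

For sharpness, note that $|\sin k\theta|$ is maximal at the points $\theta_i=(2i-1)\pi/2k$, $1\le i\le k$. By interpolation in $\cos\theta$, there is a sine polynomial $R$ of degree at most $k$ with $R(\theta_1)=1$ and $R(\theta_i)=0$ for $i\ge2$. Fix $k$, take $T=\sin k\theta+\epsilon R$, and let $\epsilon\downarrow0$. Then $T(\theta_1)=1+\epsilon$, whereas $|T|\le1+O_k(\epsilon^2)$ near the other $\theta_i$. Hence all maximizers of $|T|$ tend to $\theta_1$, and the balancedness at the root tends to $\sin^2(\pi/2k)$.
\end{proof}

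For $f\in\calA(S,k)$, the function $F$ is $f_j$ plus a constant, and the conditional variances of the components add. Lemma~\ref{lem:trig}(b) therefore gives
\begin{equation}\label{eq:sid}
\Var[f(\bX)\mid\bX\in\bt]\le4k^2S\,\Delta^*(\bt).
\end{equation}
Conversely, let all $S$ components correspond to $T=\sin k\theta$. At the root $\Delta^*=1$. By \eqref{eq:trig}, each centered component is within $1$ of $k\cos k\theta$ for $\theta\in[\pi/4,3\pi/4]$, so $\sigma^2\ge cSk^2$. This proves the claim in Remark~\ref{rmk:sid}.

\subsection{The construction in three variables}

We prescribe the branch first and then build a polynomial that makes CART follow it. All of its nodes have the form $[\bp,\bone]=\prod_j[p_j,1]$.

Let $\Phi$ be a polynomial that vanishes on the three planes $\{x_l=1\}$, and put $f=-\partial_1\partial_2\partial_3\Phi$. Then $\int_{[\bx,\bone]}f=\Phi(\bx)$. Parametrize the line through $\bp$ in direction $j$ by $y=(x_j-p_j)/(1-p_j)$, and write $\Phi[y]$ for the restriction of $\Phi$ to this line. For the split of $\bt=[\bp,\bone]$ at relative position $y$, formula \eqref{eq:gain} becomes
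\begin{equation}\label{eq:line}
\Prob[\bX\in\bt]\sqrt{\Delta(j,s;\bt)}=\frac{|\Phi[y]-(1-y)\Phi[0]|}{\sqrt{y(1-y)}}.
\end{equation}
Thus the decision at $\bt$ depends on $\Phi$ only through the three axis-parallel lines through $\bp$. We can control a new split without disturbing earlier ones by adding a polynomial that vanishes on all earlier lines. Three dimensions leave room for this, because $N$ lines lie on a surface of degree $O(\sqrt N)$, a fact familiar from the polynomial method \cite{gk}. We also need control on the new line, so we use an explicit union of planes.

\paragraph{The branch.} Let $m$ be a large integer, $N=3m^2$, and $\delta=1/(20m^2)$. Start at $\bp_0=\mathbf 0$. For $0\le i<N$, step $i$ takes $\bp_i$ to $\bp_{i+1}$ by increasing coordinate $j_i=1+(i\bmod3)$. We say that step $i$ and the corner $\bp_i$ belong to \emph{stretch} number $\lfloor i/(3m)\rfloor$. The increase is $\delta$ in even stretches and $j_i\delta$ in odd stretches.

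Put $\bt_i=[\bp_i,\bone]$. No coordinate of a corner exceeds $3/20$, so $\Prob[\bX\in\bt_N]\ge(17/20)^3>1/2$. Step $i$ cuts $\bt_i$ at a relative position $h_i\in[\delta,4\delta]$. Call the line through $\bp_i$ in direction $j_i$ the $i$th \emph{active line}.

\begin{lemma}\label{lem:vanish}
For large $m$ and each $i<N$, there is a polynomial $V_i$ of degree $O(m)$ with the following properties.
\begin{enumerate}[(a)]
\item It vanishes on the planes $\{x_l=1\}$, on all axis-parallel lines through $\bp_0,\dots,\bp_{i-1}$, and on the two axis-parallel lines through $\bp_i$ other than the $i$th active line.
\item On the $i$th active line it equals $y(1-y)W(y)$. The polynomial $W$ has only real zeros, $W(0)=1$, and $|W|\le1$ on $[0,1]$. On $[0,1/(320m)]$ we have $W>0$ and $|W'/W|\le Cm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $j=j_i$, and regard $y=(x_j-p_{i,j})/(1-p_{i,j})$ as an affine function of $\bx$. The polynomial $V_i$ is the product of three groups of affine factors.

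\emph{Basic factors.} Take $y(1-y)^{1+14000m}\prod_{l\ne j}(1-x_l)/(1-p_{i,l})$. This vanishes on the three planes and on the two required lines through $\bp_i$.

\emph{Recent corners.} Consider the at most $9m$ corners $\bp_{i'}$, $i'<i$, in the stretch of $\bp_i$ or in the two preceding stretches. For each $l\ne j$ with $p_{i',l}\ne p_{i,l}$, take the factor $(x_l-p_{i',l})/(p_{i,l}-p_{i',l})$. These factors equal $1$ on the active line.

If $i'\le i-2$, then both values of $l$ qualify. Every axis-parallel line through $\bp_{i'}$ keeps one of these two coordinates fixed, so one factor vanishes on it. If $i'=i-1$, the factor with $l=j_{i-1}$ vanishes on two of the three lines, and $y$ vanishes on the third.

\emph{Old corners.} Group the steps into consecutive rounds of three. For a corner $\bp$, let $\alpha$ and $\beta$ count the rounds completed before it in even and odd stretches, respectively. Then
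\[
p_l/\delta=\alpha+l\beta+e_l,\qquad 0\le e_l\le3,
\]
where $e_l$ depends only on $l$, the position within the round, and the parity of the stretch. For each pair $l<l'$,
\begin{equation}\label{eq:forms}
\frac{p_l-p_{l'}}{\delta}=(l-l')\beta+(e_l-e_{l'}),\qquad
\frac{l'p_l-lp_{l'}}{\delta}=(l'-l)\alpha+(l'e_l-le_{l'}).
\end{equation}
In each identity the last term is at most $9$ in absolute value. During an even stretch $\beta$ is constant, so $x_l-x_{l'}$ takes at most three values on its corners. During an odd stretch $\alpha$ is constant, and the same holds for $l'x_l-lx_{l'}$.

Subtracting these values gives at most nine affine functions per stretch. Each is independent of the coordinate outside its pair. Hence every axis-parallel line through a corner of the stretch lies in the zero set of one of them.

Now consider the stretch $r\ge3$ places before that of $\bp_i$. Between any of its corners and $\bp_i$, both $\alpha$ and $\beta$ increase by at least $m\lfloor(r-1)/2\rfloor\ge mr/4$. By \eqref{eq:forms}, each of its affine functions $L$ satisfies
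\[
|L(\bp_i)|\ge\delta(mr/4-18)\ge r/(160m),
\]
provided $m\ge48$. On the active line, therefore, $L/L(\bp_i)=1+\zeta y$ with $|\zeta|\le480m/r$. For each such $L$, take the two factors $L/L(\bp_i)$ and $1-\zeta y$.

There are $O(m)$ factors in all, and (a) holds. Moreover,
\[
W(y)=(1-y)^{14000m}\prod_\zeta(1-\zeta^2y^2).
\]
Euler's product gives $\prod_{r\ge1}(1+x^2/r^2)=\sinh(\pi x)/(\pi x)\le e^{\pi x}$ for $x>0$. Hence, on $[0,1]$,
\[
|W(y)|\le\exp\{(9\cdot480\pi-14000)my\}\le1.
\]
The last assertion of (b) follows from $|\zeta|\le160m$ and $\sum\zeta^2=O(m^2)$.
\end{proof}

Next we place a peak exactly at the prescribed split.

\begin{lemma}\label{lem:peak}
Let $m$ be large, let $W$ be as in Lemma~\ref{lem:vanish}, and let $h\in[\delta,4\delta]$. There is a polynomial $Z$ of degree $O(m)$ such that, for $U(y)=\sqrt{y(1-y)}\,W(y)Z(y)$, the point $h$ is the only maximizer of $|U|$ on $[0,1]$, and $U(h)>0>U''(h)$.
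\end{lemma}

\begin{proof}
Let $J$ be the least odd integer with $J\ge\pi/\sqrt h$, so $J\asymp m$. Define the polynomial $Q$ by $Q(\sin^2\varphi)=\sin(J\varphi)/(J\sin\varphi)$. Then
\[
Q(y)=\prod_{r=1}^{(J-1)/2}(1-y/y_r),\qquad y_r=\sin^2(r\pi/J)\ge4r^2/J^2,\qquad y_1\le\pi^2/J^2\le h.
\]
Take $Z(y)=Q(\rho y)^2$ with $0<\rho h<y_1$, so that $\rho<1$. The equation $U'(h)=0$ reads
\[
\sum_r\frac{\rho h}{y_r-\rho h}=\frac14-\frac{h}{4(1-h)}+\frac{hW'(h)}{2W(h)}=\frac14+O(1/m).
\]
The left side increases from $0$ to $\infty$ as $\rho h$ runs through $(0,y_1)$, so there is a solution $\rho$. At $\rho h=1/(4J^2)$, the left side is at most $\sum_r(16r^2-1)^{-1}<1/5$. The solution therefore has $\rho h>1/(4J^2)$, and the first zero $y_*=y_1/\rho$ of $Z$ satisfies $h<y_*\le4\pi^2h=O(m^{-2})$.

On $(0,y_*)$, the function $U$ is a product of positive powers of positive affine functions, so $(\log U)''<0$. Thus $h$ is its only maximizer there, and $U''(h)<0$.

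For $y\ge y_*$, the bound $Q(\rho y)^2\le1/(J^2\rho y)$ gives $|U(y)|\le1/(J^2\rho\sqrt{y_*})$. At the point $y_\circ=\sin^2(\pi/2J)/\rho<y_*$, on the other hand,
\[
U(y_\circ)=\frac{2\cos(\pi/2J)\sqrt{1-y_\circ}\,W(y_\circ)}{J^2\rho\sqrt{y_*}}=\frac{2-O(1/m)}{J^2\rho\sqrt{y_*}}.
\]
Hence the global maximum lies in $(0,y_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Start with $\Phi_0(\bx)=\int_{[\bx,\bone]}(u_1^k+u_2^k+u_3^k)\,d\mathbf u$. Suppose that, under $\Phi_i$, the prescribed splits at $\bt_0,\dots,\bt_{i-1}$ are uniquely optimal. Take $V_i$, $Z$ and $U$ from the two lemmas, with $h=h_i$, and set
\[
\Phi_{i+1}=\Phi_i+\big(M+\gamma(y-h)\big)Z(y)V_i .
\]
By \eqref{eq:line} and Lemma~\ref{lem:vanish}(a), this changes no criterion at $\bt_0,\dots,\bt_{i-1}$. At $\bt_i$ it changes only the criterion along $X_{j_i}$, for which the right side of \eqref{eq:line} becomes $|G(y)|$, where
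\[
G(y)=E(y)+\big(M+\gamma(y-h)\big)U(y),\qquad E(y)=\frac{\Phi_i[y]-(1-y)\Phi_i[0]}{\sqrt{y(1-y)}}.
\]
The numerator of $E$ vanishes at $0$ and $1$, so $E$ is bounded. It is also smooth on $(0,1)$.

Choose $\gamma=-E'(h)/U(h)$, so that $G'(h)=0$ for every $M$. As $M\to\infty$, the function $G/M$ tends to $U$ uniformly on $[0,1]$, and in $C^2$ near $h$. For large $M$, therefore, $h$ is the only maximizer of $|G|$, and its decrease in impurity exceeds those of the other two variables. This completes the induction.

Let $f=-\partial_1\partial_2\partial_3\Phi_N$. Every correction has total degree at most $C_0m$. With $m=\lfloor k/C_0\rfloor$, the function $f$ is $x_1^k+x_2^k+x_3^k$ plus a polynomial of total degree less than $k$. Finally, $N=3m^2\ge ck^2$, and each split has balancedness at most $4h_i\le1/m^2$.
\end{proof}

\subsection{The universal rate in one variable}

We prove Theorem~\ref{thm:one} for any branch $[0,1]=\bt_0\supset\dots\supset\bt_K$ produced by admissible splits. The plan is to attach an amplitude to each slice that the branch discards. We show that the zeros of $f'$ limit how much this amplitude can grow, and that away from these zeros it decays geometrically.

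For a zero $z=\xi+iy$ of $p$, let $\nu_z$ be the uniform probability measure on $[\xi-2|y|,\xi+2|y|]$, or the point mass at $\xi$ if $y=0$. Let $\nu$ be the sum of the $\nu_z$, counted with multiplicity, plus $k$ times Lebesgue measure on $[0,1]$. Its total mass is at most $2k$.

\begin{lemma}\label{lem:factor}
Let $I\subset[0,1]$ be a closed interval of positive length. There are a real polynomial $q$ of degree at most $4\nu(I)$ and a concave function $v$ such that
\[
|q|e^v\le|f'|\le e^{\nu(I)}|q|e^v\quad\text{on }I.
\]
If $\nu(I)<1$, then $f$ is strictly monotone on $I$.
\end{lemma}

\begin{proof}
The second derivative of $\log|x-z|$ is $(y^2-(x-\xi)^2)/|x-z|^4$. It is negative on $I$ unless $I$ meets $[\xi-|y|,\xi+|y|]$. Suppose that it does. Then $I$ overlaps the support of $\nu_z$ in length at least $\min\{|I|,|y|\}$, and there are two cases.

If $|y|\le|I|$, then $\nu_z(I)\ge1/4$. Let $q$ be the product of $x-z$ over these zeros. If $|y|>|I|$, then $\nu_z(I)=|I|/(4|y|)$, and the second derivative is at most $y^{-2}\le4\nu_z(I)/|I|^2$.

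Since also $w''\le k\le k|I|/|I|^2$, we can write $|f'|=|q|e^\psi$ with $\psi''\le4\nu(I)/|I|^2$ on $I$. Take $v=\psi-2\nu(I)(x-x_I)^2/|I|^2$. Finally, if $\nu(I)<1$, then $I$ contains no zero of $p$.
\end{proof}

Consider a step of the branch that splits $\bt=[a,b]$ at $s$, and put $\ell=b-a$. We call it a \emph{left trim} if $s-a\le\ell/2$ and the branch continues into $[s,b]$. Right trims are defined symmetrically. The width, gap and amplitude of a left trim are
\[
h=s-a,\qquad g=|\mu_L-\mu_R|,\qquad A=gh.
\]
Since $\Delta(s;\bt)\le hg^2/\ell$, admissibility and \eqref{eq:gain} give
\begin{equation}\label{eq:envelope}
|\Xi_\bt(x)|\le g\sqrt{2h(x-a)}\qquad(x\in\bt).
\end{equation}
Admissibility also places $f(s)$ between $\mu_L$ and $\mu_R$, at a distance between $2g/5$ and $3g/5$ from each. Integration by parts gives $h(f(s)-\mu_L)=\int_a^s(x-a)f'(x)\,dx$. Hence
\begin{equation}\label{eq:moment}
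A\le\frac52\Big|\int_a^s(x-a)f'(x)\,dx\Big|.
\end{equation}

The next two lemmas compare a left trim with any later left trim on the same branch. We write $\bt'=[a',b']$, $s'$, $h'$, $g'$, $A'$ and so on for the later one. Note that $a'-a\ge h$.

\begin{lemma}\label{lem:compare}
We have
\[
A'\le e^{C_1(1+\nu([a,s']))}\,\frac{h}{a'-a}\,A .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:factor} to $I=[a,s']$, and put $r=\lfloor4\nu(I)\rfloor+1$ and $R=e^{10r}$. Rescale $x$ and $f$ so that $a=0$ and $h=g=1$, and write $\Xi=\Xi_\bt$. Then $\Xi''=f'$, and $|\Xi(x)|\le\sqrt{2x}$ on $\bt$. On $[0,s']$ we have $|q|e^v\le|f'|\le e^r|q|e^v$, with $\deg q\le r$ and $v$ concave. It suffices to prove $A'a'\le33R^3$.

\emph{Case I: $s'\le2R^2$.} With $\alpha=h'/\ell'\le1/2$,
\[
\Xi_{\bt'}(s')=\Xi(s')-(1-\alpha)\Xi(a')-\alpha\,\Xi(b').
\]
The left side has absolute value $(1-\alpha)A'$. By concavity of the square root, the right side has absolute value at most $2\sqrt{2s'}\le4R$. So $A'\le8R$ and $A'a'\le16R^3$.

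\emph{Case II: $s'>2R^2$.} We first show that
\begin{equation}\label{eq:tail}
|f'(x)|\le x^{-3}\qquad(R^2\le x\le s').
\end{equation}
Let $M=\max_{[R,2R]}|q|$. By \eqref{eq:moment}, some $x_0\in[0,1]$ has $|f'(x_0)|\ge4/5$. By \eqref{eq:markov}, $|q(x_0)|\le6^rM$. Therefore
\[
Me^{v(x_0)}\ge\tfrac45(6e)^{-r}.
\]
By Markov's inequality, $|q|\ge M/2$ on some interval $[u,u+\delta]\subset[R,2R]$ with $\delta=R/(4r^2)$. This interval contains a point $x_1$ with
\[
(\delta/2)^2|f'(x_1)|=|\Xi(u)-2\Xi(u+\delta/2)+\Xi(u+\delta)|\le8\sqrt R.
\]
Therefore
\[
Me^{v(x_1)}\le1024\,r^4R^{-3/2}.
\]
Since $R=e^{10r}$, these two estimates imply $v(x_1)\le v(x_0)-1$ and $e^rMe^{v(x_1)}\le1$. Concavity now gives $v(x)\le v(x_1)+1-x/(2R)$ for $x\ge2R$. Using \eqref{eq:markov} again, we obtain for $R^2\le x\le s'$ that
\[
|f'(x)|\le(4x/R)^re^{1-x/(2R)}\le x^re^{1-\sqrt x/2}\le x^{-3}.
\]
The last step uses $\log x\ge20r$. This proves \eqref{eq:tail}.

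If $a'\ge R^2$, then \eqref{eq:moment} for the later trim and \eqref{eq:tail} give $A'\le5/(2a')$.

If $a'<R^2$, note that $|\Xi|\le2R$ on $[0,2R^2]$. By the mean value theorem, some $x_2\in[R^2,2R^2]$ has $|\Xi'(x_2)|\le4/R$. Then
\[
\Big|\int_{a'}^{x_2}(x-a')f'(x)\,dx\Big|=|(x_2-a')\Xi'(x_2)-\Xi(x_2)+\Xi(a')|\le12R.
\]
By \eqref{eq:tail}, the integral from $x_2$ to $s'$ is at most $R^{-2}$ in absolute value. So \eqref{eq:moment} gives $A'\le33R$, and $A'a'\le33R^3$.
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $\eta=10^{-4}$. If $f$ is strictly monotone on $[a,s']$ and $b'-s'\ge(1-\eta)\ell$, then $g'\le3g/4$.
\end{lemma}

\begin{proof}
We may assume that $f$ decreases on $[a,s']$. Then $f(s)\ge\mu_L'>f(s')$. Since $f(s')$ lies between $\mu_L'$ and $\mu_R'$, we have
\[
g'=\mu_L'-\mu_R'\le|f(s)-\mu_R|+|\mu_R-\mu|+|\mu_R'-\mu|.
\]
The first term is at most $3g/5$. Both $\mu_R$ and $\mu_R'$ are means over subintervals of $\bt$ of length at least $\ell/2$, and $h\le\eta\ell$. By \eqref{eq:envelope}, each of the other two terms is at most $2g\sqrt{2h\ell}/(\ell/2)\le4g\sqrt{2\eta}$. Finally, $3/5+8\sqrt{2\eta}<3/4$.
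\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Put $L=\|f'\|_\infty$ and $u=\log(1/|\bt_K|)$. A step that is not a trim at least halves the node, so there are at most $2u$ such steps. The hypothesis is invariant under $x\mapsto1-x$. We may therefore assume that the number $N$ of left trims is at least $K/2-u$. We claim that
\begin{equation}\label{eq:claim}
\log\big(\omega(f;\bt_K)/L\big)\le-cN+C(k+u).
\end{equation}
This is trivial if $N=0$, so suppose $N\ge1$.

\emph{Blocks.} Fix a universal integer $m\ge2$ with $e^{4C_1}(3/4)^{m-1}\le e^{-2}$. Group the left trims into $\lfloor(N-1)/m\rfloor$ blocks of $m+1$ consecutive left trims, where the last trim of each block is the first of the next. Fewer than $m$ trims are left over at the end.

For a block, let $I$ be the smallest closed interval containing its slices. Let $u_I$ be the decrease in the logarithm of the node length, from just before its first trim to just after its last. Each point lies in at most two of the intervals $I$, and each step is spanned by at most two blocks. Hence
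\[
\sum\nu(I)\le4k,\qquad\sum u_I\le2u.
\]
Call a block \emph{good} if $\nu(I)<1$ and $u_I\le\eta$. At most $4k+2u/\eta$ blocks are not good.

\emph{The amplitude across a block.} Label the trims of a block $0,\dots,m$. Lemma~\ref{lem:compare} always gives $A_m\le e^{C_1(1+\nu(I))}A_0$.

For a good block, apply Lemma~\ref{lem:compare} to the pairs $(0,m)$ and $(m-1,m)$. Since $a_m-a_0\ge h_{m-1}$, we get
\[
A_m\le e^{2C_1}A_0h_0/h_{m-1},\qquad A_m\le e^{2C_1}g_{m-1}h_{m-1}.
\]
Lemmas \ref{lem:factor} and \ref{lem:monotone} give $g_{m-1}\le(3/4)^{m-1}g_0$. Multiplying the two displayed bounds yields
\[
A_m^2\le e^{4C_1}(3/4)^{m-1}A_0^2\le e^{-2}A_0^2.
\]
The first left trim of the branch has amplitude at most $L$, by \eqref{eq:moment}. Multiplying over all blocks, we find a left trim, at an ancestor $\bt$ of $\bt_K$, with
\[
A\le L\exp\{-N/m+C(k+u)\}.
\]

\emph{From amplitude to oscillation.} Since $g\le L$, inequality \eqref{eq:envelope} gives $\max|\Xi_\bt|\le\sqrt{2LA}$. Let $G=\max_\bt|f-\mu|$. The function $f-\mu$ is $L$-Lipschitz and vanishes somewhere in $\bt$. Its integral over some subinterval therefore has absolute value at least $G^2/(2L)$. Hence $G^2/(2L)\le2\sqrt{2LA}$, and
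\[
\omega(f;\bt_K)\le2G\le5L(A/L)^{1/4}.
\]
This proves \eqref{eq:claim}.

Since $N\ge K/2-u$, we obtain $\log(\omega(f;\bt_K)/L)\le-cK+C_2(k+u)$. The Lipschitz bound also gives $\log(\omega(f;\bt_K)/L)\le-u$. Add $C_2$ times the second inequality to the first, and divide by $1+C_2$. This eliminates $u$ and proves the theorem.
\end{proof}

\subsection{Additive models}

Let $f\in\calA(S,k)$, and consider a branch of admissible splits. Its $j$th subnodes form a univariate branch for $f_j$. Write $I_j$ for the $j$th subnode of a node $\bt$ on the branch. Markov's inequality gives $\|f_j'\|_\infty\le k^2\omega(f_j;[0,1])$. By the version of Theorem~\ref{thm:one} just proved,
\begin{equation}\label{eq:component}
\omega(f_j;I_j)\le e^{2k-cK_j(\bt)}\,\omega(f_j;[0,1]).
\end{equation}
Call a split \emph{nearly optimal} if $\Delta(j,s;\bt)\ge(1-\frac1{50k^2})\Delta^*(\bt)>0$. Such splits are admissible by Lemma~\ref{lem:trig}(c).

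\begin{lemma}\label{lem:depth}
Let $0<\varepsilon<1$ and $\tau=\varepsilon\sigma^2/(4k^2S)$. Suppose that the first $K$ splits of a branch are nearly optimal and are made at nodes with $\Delta^*>\tau$. Then $K<C_3S(k+\log(1/\varepsilon))$.
\end{lemma}

\begin{proof}
Let $\sigma_j^2=\Var f_j(X_j)$. Lemma~\ref{lem:trig}(b) at the root gives $\omega(f_j;[0,1])\le4k\sigma_j$. If one of the $K$ nodes, $\bt$, is split along $X_j$, then \eqref{eq:component} gives
\[
\tau/2\le\Delta_j(\bt)\le\omega(f_j;I_j)^2\le\sigma_j^2e^{8k-2cK_j(\bt)}.
\]
Using $\log x\le x$, we deduce that
\[
2cK_j(\bt)\le8k+\log(8k^2/\varepsilon)+S\sigma_j^2/\sigma^2.
\]
Apply this to the last split along each variable and sum over the at most $S$ variables, using $\sum_j\sigma_j^2=\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
(a) By \eqref{eq:markov}, $\omega(f_j;[0,1])\le(4/\ell_j(\bt))^k\,\omega(f_j;I_j)$. For nonconstant $f_j$, combining this with \eqref{eq:component} gives $\ell_j(\bt)\le4e^2e^{-cK_j(\bt)/k}$. For constant $f_j$ we have $K_j(\bt)=0$.

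For $f(x)=x^k$ on a node $[0,b]$, convexity and \eqref{eq:foc} give
\begin{equation}\label{eq:monomial}
f'(s^*)(b-s^*)/2\le\mu_R-f(s^*)=f(s^*)-\mu_L\le f(s^*).
\end{equation}
Thus $b-s^*\le2s^*/k$, and so $s^*\ge be^{-2/k}$. The leftmost node at depth $K$ has the required length.

(b) Put $\varepsilon=\exp\{k-K/(C_3S)\}$. There is nothing to prove unless $\varepsilon<1$. By Lemma~\ref{lem:depth}, every branch reaches a node with $\Delta^*\le\tau$ before depth $K$. The first such nodes partition the cube, and by \eqref{eq:sid} each has conditional variance at most $\varepsilon\sigma^2$. Further splitting does not increase the error.

(c) The upper bound follows from (b). For the lower bound we use two examples.

First take $f=x_1+\dots+x_S$. All splits are at midpoints. A node at depth $K$ therefore has conditional variance $\sigma^2S^{-1}\sum_j4^{-K_j}\ge\sigma^24^{-K/S}$. Hence $D(S,k,\varepsilon)\ge S\log(1/\varepsilon)/\log4$. It remains to show that $D(S,k,1/20)\ge cSk$ for large $k$.

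Let $m=\lfloor k/100\rfloor$, and let $\Phi$ be the Taylor polynomial of $\cos(2\pi mx)$ at $0$ of degree $k+1$. The error in $C^1([0,1])$ tends to zero as $k\to\infty$, so we may assume that it is at most $1/10$. Put $\phi=\Phi'$.

Consider the criterion for $\phi$ on an interval $[a,b]$ of length $\ell\ge1/2$. The function $\Xi$ is $\Phi$ minus its chord, so $|\Xi|\le2.2$. Some $x\in(a,a+1/m]$ has $|\cos(2\pi mx)-\cos(2\pi ma)|\ge1$, and hence $|\Xi(x)|\ge0.8-4.4/m\ge1/2$. If the shorter daughter of an optimal split has length $h$, then \eqref{eq:gain} gives
\[
\frac{m}{4\ell}\le\frac{2(2.2)^2}{h\ell},\qquad\text{so that}\qquad h\le\frac{40}m.
\]
By induction, the node containing a point of $(1/4,3/4)$ contains all of $[1/4,3/4]$ at every depth up to $m/160$. For large $k$, the variance of $\phi$ on any such node is at least $\frac14\Var\phi(X)$.

Now take $f=\phi(x_1)+\dots+\phi(x_S)$ and $K\le Sm/640$. In each terminal node, at most $S/4$ variables have $K_j>m/160$. On average, $S/2$ of the coordinates $X_1,\dots,X_S$ lie in $(1/4,3/4)$. Therefore
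\[
\|f-f_K\|^2\ge\frac S4\cdot\frac14\Var\phi(X)=\frac{\sigma^2}{16}>\frac{\sigma^2}{20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:halving}]
For $d=1$, use Theorem~\ref{thm:additive}(a) and the polynomial $\phi$ above. For $d\ge3$, multiply the bounds on $\ell_j(\bt)$ in Theorem~\ref{thm:single} over $j$, and use Theorem~\ref{thm:three} for the converse.
\end{proof}

\appendix
\section{Supplemental material}\label{app}

\subsection{Proof of the finite sample bound}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The concentration bounds below are of the kind established in \cite{mw,xct}. We include the argument for completeness. Put $\gamma^2=(K\log(nd)+\log(1/\delta))/n$, and let $\Prob_n$ be the empirical measure.

Consider the rectangles cut out by at most $K$ inequalities. At most $(2d(n+1)+1)^K$ of them have all thresholds in $\{0,1/n,\dots,1\}$. Every other one lies between two of these whose probabilities differ by at most $K/n$. Apply Bernstein's inequality and a union bound to the variables $Z\mathbf 1\{\bX\in\bt\}$, for $Z=1$ and $Z=(Y+B)/(2B)$. With probability at least $1-\delta$, all the rectangles under consideration satisfy
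\[
\big|(\Prob_n-\Prob)(Z\mathbf 1\{\bX\in\bt\})\big|\le C\big(\gamma\sqrt{\Prob(\bt)}+\gamma^2\big).
\]
Write $\overline Y_\bt$ and $\mu_\bt$ for the sample and population means, with $\overline Y_\bt=0$ for an empty node. It follows that
\begin{equation}\label{eq:conc}
\big|\sqrt{\Prob_n(\bt)}-\sqrt{\Prob(\bt)}\big|\le C\gamma,\qquad\sqrt{\Prob(\bt)}\,|\overline Y_\bt-\mu_\bt|\le CB\gamma.
\end{equation}
For the second bound, note that it is trivial unless $\Prob(\bt)$ exceeds a large multiple of $\gamma^2$, in which case $\Prob_n(\bt)\ge\Prob(\bt)/2$.

Next, with $H(x,y)=xy/\sqrt{x^2+y^2}$,
\[
\sqrt{\Prob(\bt)\Delta(j,s;\bt)}=H\big(\sqrt{\Prob(\bt_L)},\sqrt{\Prob(\bt_R)}\big)\,|\mu_L-\mu_R|.
\]
The function $H$ is $1$-Lipschitz in each argument and is at most $\min\{x,y\}$. By \eqref{eq:conc}, the displayed quantity differs from its empirical version by at most $CB\gamma$, for all splits of nodes at depth less than $K$. Consequently, if $C_4$ is large and $\Prob(\bt)\Delta^*(\bt)>C_4k^4B^2\gamma^2$, then the node is split and its empirical split is nearly optimal.

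Put $\varepsilon=\exp\{k-K/(C_3S)\}$ and suppose first that $\varepsilon<1$. Follow each branch to its first node with
\[
\Delta^*(\bt)\le\tau\qquad\text{or}\qquad\Prob(\bt)\Delta^*(\bt)\le C_4k^4B^2\gamma^2.
\]
By Lemma~\ref{lem:depth}, this occurs before depth $K$. These nodes partition the cube, and there are at most $2^K$ of them. By \eqref{eq:sid}, replacing $f$ by its means on this partition, or on any finer one, incurs squared error at most
\[
\varepsilon\sigma^2+C2^KSk^6B^2\gamma^2.
\]
This bound holds trivially if $\varepsilon\ge1$. By orthogonality and \eqref{eq:conc}, using sample means in the terminal nodes adds at most $C2^KB^2\gamma^2$.
\end{proof}

\subsection{Proofs of the examples}

\begin{proof}[Proof of Example \ref{ex:monomial}]
At the root, \eqref{eq:monomial} gives $1-s^*\le2/k$, so $\Lambda\le8/k$.

Now let $s$ be an optimal split of any interval, with daughter lengths $h_L\le s$ and $h_R$. Convexity and \eqref{eq:foc} give
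\[
f'(s)h_R/2\le\mu_R-f(s)=f(s)-\mu_L\le f'(s)h_L/2.
\]
Thus $h_R\le h_L$, and the balancedness is at least $h_R/h_L$. We may therefore assume $h_R\le h_L/k$.

In that case $f'\le ef'(s)$ on the right daughter, so $\mu_R-f(s)\le ef'(s)h_R/2$. On $[s-h_L/k,s]$ we have $f'\ge f'(s)/e$, and $\mu_L$ is at most the mean of $f$ over this interval. So $f(s)-\mu_L\ge f'(s)h_L/(2ek)$. Comparing the two estimates gives $h_R/h_L\ge e^{-2}/k$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:sine}]
At the root, $\Xi$ has period $1/m$. If an optimal split were farther than $1/m$ from both ends, moving it one period toward the nearer end would increase \eqref{eq:gain}. Hence $\Lambda\le4/m$.

Now let $s$ be an optimal split of any interval $[a,b]$ of length $\ell$. By symmetry, assume $h=s-a\le\ell/2$. Put $w=\min\{\ell,1/m\}$. The function $G(y)=\Xi(a+wy)$ solves $G^{(4)}=-\beta^2G''$ with $\beta=2\pi mw\in[0,2\pi]$. By compactness of the set of such $\beta$ and of normalized initial data, $\max_{[0,1]}|G'|\le C\max_{[0,1]}|G|$.

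Optimality and \eqref{eq:gain} give $\max_{[0,1]}|G|\le\sqrt{2w/h}\,|\Xi(s)|$. If $h\le w$, then $G(0)=0$ implies
\[
0<|\Xi(s)|\le C\,\frac hw\sqrt{\frac{2w}h}\,|\Xi(s)|.
\]
Thus $h\ge cw$ in all cases, and the balancedness is at least $2h/\ell\ge c/m$.
\end{proof}

\end{document}
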